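\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}

\DeclareMathOperator{\M}{\mathsf E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\av}{av}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathrm I}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\fB}{\mathfrak B}
\newcommand{\bX}{\boldsymbol\Xi}
\newcommand{\bY}{\mathbf Y}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\prob}{\stackrel{\text{\rm P}}{\rightarrow}}
\numberwithin{equation}{section}

\begin{document}

\title[EW-TLS estimator with many outputs]
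{Sharp error bounds and phase transitions for the element-wise weighted total least squares estimator with proportionally many outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the element-wise weighted total least squares fit in the model $AX\approx B$ when the number $n$ of inputs is fixed and the number $p$ of columns of $[A,B]$ is proportional to the number $m$ of rows. Each row of errors has its own covariance matrix $\sigma^2\Sigma_i$, where the $\Sigma_i$ are known and have spectra in a fixed compact subset of $(0,\infty)$. The standardized errors are independent, with bounded moments of some order above four. For a true matrix of squared norm $O(\sigma^2m)$, we describe the global optimum of this nonconvex problem, up to $o_p(\sigma^2m)$, by a deterministic variational formula. For a true matrix of any size, we deduce that the weighted squared error of the fitted matrix is asymptotically at most $n\sigma^2(m+p+4\sqrt{mp})$. No constant below $4$ is valid for all such covariances. The likelihood ratio statistic lies asymptotically between $n(m+p)$ and $n(\sqrt m+\sqrt p)^2$, and both ends are attained for every choice of the $\Sigma_i$. For $n=1$ and weights that are close to the identity after operator scaling, we find the exact signal strength at which the fit becomes correlated with the true matrix. For other weights this transition can be discontinuous.
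\end{abstract}

\maketitle

\section{Introduction}\label{s:1}

Consider a linear system $AX\approx B$ with $m$ equations, $n$ inputs and $d$ outputs, in which both $A$ and $B$ are measured with errors. When the error covariance changes from row to row, the standard method is element-wise weighted total least squares (EW-TLS) \cite{kuhu}, \cite{mark}. For fixed $n$ and $d$, the estimator is consistent \cite{kuhu}, and Tsaregorodtsev \cite{tsa} proved its asymptotic normality when the row covariances converge to a limit.

The EW-TLS fit is a best rank $n$ approximation of $C=[A,B]$ in a weighted norm. In this form it is also called weighted low-rank approximation \cite{gaza} or maximum likelihood principal component analysis \cite{wen}, and it is often applied when the number $p=n+d$ of columns is comparable with $m$. With equal weights it is a truncated singular value decomposition, whose behaviour in this regime is known. A component of the true matrix is detected exactly when its squared singular value exceeds $\sigma^2\sqrt{mp}$ \cite{bbp}, \cite{bgn}, and the worst asymptotic squared error is $n\sigma^2(m+p+3\sqrt{mp})$ \cite{gado}. With general weights the fit has no closed form, and computing it is NP-hard \cite{gigl}.

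The literature on large heteroscedastic matrices has therefore dealt mainly with other procedures. These include Bayes estimators for block variance profiles \cite{bere}, \cite{gkkz}, spectral methods \cite{bcsv}, \cite{deku}, and the singular value decomposition after rescaling of rows and columns \cite{lzk}, \cite{laku}, \cite{brine}. In \cite{laku} the rescaled decomposition is proposed as a surrogate for the weighted fit. Variational formulas for rank one likelihood problems with a common noise law are given in \cite{gjk}. A chi-squared law for the weighted fit, at fixed matrix size and vanishing noise, is given in \cite{sxz}.

Here we analyse the global EW-TLS minimizer itself, for fixed $n$ and $p\asymp m$. The row covariances must have spectra bounded away from zero and infinity, and the standardized errors must be independent with bounded moments of order $4+\delta$. The covariances need not be diagonal, commute with each other, or converge. The singular vectors of the true matrix may be localized. We obtain three groups of results.
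\begin{itemize}
\item For a true matrix of squared norm $O(\sigma^2m)$, the random problem has a deterministic equivalent (Theorem~\ref{th:var}).
\item For any true matrix, the likelihood ratio statistic and the error of the fit obey sharp bounds that do not involve the weights (Theorem~\ref{th:free}). In particular, the worst-case price of heteroscedasticity is exactly the change from $3\sqrt{mp}$ to $4\sqrt{mp}$ in the error above.
\item For $n=1$, the detection threshold for the weighted squared norm of the true matrix is at most twice the classical one, and the factor two is sharp. For mild heteroscedasticity the threshold is given by an operator scaling of the weights. A variance ratio above $4/3$ can already make the transition discontinuous (Theorems~\ref{th:thr} and~\ref{th:ex}).
\end{itemize}

Our probabilistic input is the description of the largest eigenvalue of an inhomogeneous random matrix in \cite{leh}, \cite{bbv}, \cite{bcsv}, \cite{brvh}. We reduce the quartic EW-TLS objective to quasi-polynomially many eigenvalue problems, using a sampling net of the kind found in \cite{brha}. We then show that this reduction loses nothing. For rank one and block weights, the noise term of our formula has the form of the ground state energy of a topologically trivial multi-species spherical spin glass \cite{huse}.

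Section~\ref{s:2} introduces the model, and Section~\ref{s:3} gives the deterministic equivalent. Section~\ref{s:4} contains the error bounds and the phase transitions. Confidence regions are constructed in Section~\ref{s:5}, and Section~\ref{s:6} concludes. The proofs are collected in the Appendix.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_1$ for the trace norm, and $\la M,M'\ra=\tr(M^\top M')$. Inequalities between symmetric matrices refer to the Loewner order. The symbol $\M$ denotes expectation, and $o_p(1)$ denotes a quantity tending to zero in probability as $m\to\infty$. The letters $\varkappa$ and $K'$ denote positive constants that do not depend on $m$ and may change from line to line.

\section{Observation model and the estimator}\label{s:2}

\subsection{The EW-TLS problem}
We observe the $m\times p$ matrix
\[
C=[A,B]=C_0+\tilde C,\qquad C_0=[A_0,A_0X_0],\qquad p=n+d,
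\]
where $A_0\in\R^{m\times n}$ and $X_0\in\R^{n\times d}$ are nonrandom. The only property of $C_0$ that we use is $\rank C_0\le n$. The rows of $C_0$ and $\tilde C$ are $c_{0i}^\top$ and $\tilde c_i^\top$.

The numbers $n$, $K\ge1$ and $\delta>0$ are fixed, and everything else may depend on $m$. Conditions (i)--(iii) are assumed throughout.
\begin{enumerate}
\item[(i).] $\tilde c_i=\sigma\Sigma_i^{1/2}\xi_i$, with $\Sigma_i$ known and $\sigma>0$ unknown. The coordinates $\xi_{ij}$ of the vectors $\xi_i$ are jointly independent, with $\M\xi_{ij}=0$, $\M\xi_{ij}^2=1$ and $\M|\xi_{ij}|^{4+\delta}\le K$.
\item[(ii).] $K^{-1}\I_p\le\Sigma_i\le K\I_p$ for all $i$.
\item[(iii).] The ratio $\gamma=p/m$ satisfies $K^{-1}\le\gamma\le K$.
\end{enumerate}
The next condition is assumed only where stated.
\begin{enumerate}
\item[(iv).] $\|C_0\|_F^2\le K\sigma^2m$.
\end{enumerate}

The weights are $W_i=\Sigma_i^{-1}$. For matrices with rows $M_i^\top$ and $M_i'^\top$, put $\la M,M'\ra_W=\sum_iM_i^\top W_iM_i'$, and let $\|\cdot\|_W$ be the corresponding norm. The EW-TLS problem is to minimize $\|C-[A',A'X]\|_W^2$ over $A'$ and $X$. The matrices $[A',A'X]$ are dense among those of rank at most $n$, which leads to the following definition.

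\begin{dfn}
The EW-TLS fit $\hat C=[\hat A,\hat B]$ is a measurable global minimizer of $\|C-M\|_W^2$ subject to $\rank M\le n$.
\end{dfn}

The fit always exists. If $\rank\hat A=n$, the EW-TLS estimator of $X_0$ is $\hat X=(\hat A^\top\hat A)^{-1}\hat A^\top\hat B$. Put
\[
M_0=\frac{C_0}{\sigma\sqrt m},\qquad \hat M=\frac{\hat C}{\sigma\sqrt m},\qquad \lambda=\|M_0\|_W^2 .
\]
We study three quantities:
\[
L_m=\frac{\|C-C_0\|_W^2-\|C-\hat C\|_W^2}{\sigma^2m},\qquad
R_m=\|\hat M-M_0\|_W^2,\qquad
\omega_m=\la\hat M,M_0\ra_W .
\]
For normal errors and known $\sigma$, $mL_m$ is the likelihood ratio statistic at the true matrix. We call $R_m$ the loss and $\omega_m$ the overlap. Two constants will recur:
\[
\ell_-=n(1+\gamma),\qquad \ell_+=n(1+\sqrt\gamma)^2 .
\]

\subsection{Balanced weights}
The fit is equivariant under rescaling of individual rows and under a common linear transformation of all rows. This freedom allows us to normalize the weights. The next lemma is a simple case of operator scaling \cite{gur}, obtained as for Tyler's scatter matrix \cite{tyl}. For diagonal weights it is Sinkhorn scaling.

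\begin{lem}\label{l:bal}
There exist numbers $r_i>0$ and a matrix $T>0$ with $\tr T^2=p$ such that $W_i^\flat=r_i^2TW_iT$ satisfy
\begin{equation}\label{eq:bal}
\tr W_i^\flat=p\quad(i=1,\dots,m),\qquad \sum_{i=1}^mW_i^\flat=m\I_p .
\end{equation}
Any such choice has $K^{-1}\le r_i^2\le K$ and $K^{-2}\I_p\le T^2\le K^2\I_p$.
\end{lem}

We fix one such choice and define the balanced signal strength
\begin{equation}\label{eq:theta}
\vartheta=\frac{\bigl\|[\,r_1TW_1c_{01},\dots,r_mTW_mc_{0m}\,]\bigr\|}{\sigma(mp)^{1/4}} .
\end{equation}
Note that we balance the inverse covariances, whereas \cite{lzk} and \cite{brine} balance the variances.

\section{Deterministic equivalent of the EW-TLS problem}\label{s:3}

Let $N=n(m+p)$. We identify a pair $(U,V)\in\R^{m\times n}\times\R^{p\times n}$ with the vector $x\in\R^N$ obtained by stacking the rows $u_1,\dots,u_m$ of $U$ and then the rows of $V$. Let $\fB$ be the space of symmetric block-diagonal $N\times N$ matrices with $m$ blocks of order $n$ followed by one block of order $np$. Define a linear map $\cT$ from symmetric $N\times N$ matrices to $\fB$ by
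\[
\cT(xx^\top)=\diag\Bigl(V^\top W_1V,\ \dots,\ V^\top W_mV,\ \sum_{i=1}^mW_i\otimes u_iu_i^\top\Bigr).
\]
The fidelity of positive semidefinite matrices is $\cF(S,P)=\tr(P^{1/2}SP^{1/2})^{1/2}$.

\begin{dfn}
A profile is a pair $(a,S)$ with $a=(\alpha,\beta)\in\R^N$ and $0\le S\in\fB$. For a profile, put
\begin{gather*}
\rho=aa^\top+S,\qquad e=\tfrac12\la\rho,\cT\rho\ra,\qquad \nu=m^{-1/2}\cF(S,\cT\rho),\\
\Psi(a,S)=2\la M_0,\alpha\beta^\top\ra_W-e+2\nu .
\end{gather*}
The supremum of $\Psi$ over all profiles is denoted by $G=G(M_0)$.
\end{dfn}

One may think of $a$ as the mean and of $S$ as the covariance of the factors of the fit. For example, let $n=1$, $W_i=\diag(w_{i1},\dots,w_{ip})$ and $S=\diag(s_1,\dots,s_m,t_1,\dots,t_p)$. Then
\[
e=\sum_{i,j}w_{ij}(\alpha_i^2+s_i)(\beta_j^2+t_j),\qquad
\sqrt m\,\nu=\sum_i\sqrt{s_iQ_i}+\sum_j\sqrt{t_jP_j},
\]
where $Q_i=\sum_jw_{ij}(\beta_j^2+t_j)$ and $P_j=\sum_iw_{ij}(\alpha_i^2+s_i)$.

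Maximization over $S$ leads to a system of matrix equations.

\begin{lem}\label{l:in}
Let $\alpha$ and $\beta$ have rank $n$. Then $\Psi(a,\cdot)$ attains its maximum. At every maximum point $S=m^{-1}g\,\cT(\rho)\,g$, where $0<g\in\fB$ and
\begin{gather}
\cT\rho=g^{-1}+m^{-1}\cT g,\label{eq:st1}\\
g^{-1}=\cT(aa^\top)+m^{-2}\cT\bigl(g\,\cT(g)\,g\bigr).\label{eq:st2}
\end{gather}
Moreover, $\ell_-\le\nu\le\ell_+$ at such a point.
\end{lem}

We can now state the basic result.

\begin{thm}\label{th:var}
Assume conditions {\rm(i)--(iv)}. Then
\[
L_m=G-\lambda+o_p(1),\qquad R_m=\lambda-2\omega_m+G+o_p(1).
\]
Furthermore, write $\hat M=\hat U\hat V^\top$ with $\hat U^\top\hat U=\hat V^\top\hat V$, and put $\hat x=(\hat U,\hat V)$. Let $f_j\in\R^N$ and $F_j\in\fB$ be a fixed number of nonrandom vectors and matrices of bounded norms. Then there is a random profile with $\Psi(a,S)=G-o_p(1)$ such that
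\[
\omega_m=\la M_0,\alpha\beta^\top\ra_W+o_p(1),\quad
f_j^\top\hat x=f_j^\top a+o_p(1),\quad
\hat x^\top F_j\hat x=\la F_j,\rho\ra+o_p(1).
\]
\end{thm}

\begin{cor}\label{c:lim}
Assume {\rm(i)--(iv)}. Suppose that $G(\theta M_0)\to\varphi(\theta)$ for all $\theta$ near $1$, and that $\varphi$ is differentiable at $1$. Then
\[
\omega_m\prob\tfrac12\varphi'(1),\qquad R_m-\lambda\prob\varphi(1)-\varphi'(1).
\]
\end{cor}

\section{Error bounds and phase transitions}\label{s:4}

\subsection{Bounds that do not involve the weights}
In the next theorem the size of $C_0$ is arbitrary, and $K$ enters only through the remainders.

\begin{thm}\label{th:free}
Assume conditions {\rm(i)--(iii)}.
\begin{enumerate}
\item[(a)] We have
\[
n(1+\gamma)-o_p(1)\le L_m\le n(1+\sqrt\gamma)^2+o_p(1).
\]
For any weights, the upper bound is an equality if $C_0=0$. The lower bound is an equality if the $n$th singular value of $M_0$ tends to infinity.
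\item[(b)] We have
\[
R_m\le n(1+\gamma+4\sqrt\gamma)+o_p(1).
\]
\item[(c)] For every $n$ and $\eps>0$ there are diagonal $\Sigma_i$ and matrices $C_0$, satisfying {\rm(ii)} and {\rm(iv)} with a larger constant depending on $\eps$, such that $R_m\ge n(1+\gamma+4\sqrt\gamma)-\eps$ with probability tending to one.
\end{enumerate}
\end{thm}

\textit{Remark}. Condition (ii) cannot be dropped from (a). The Appendix gives diagonal weights of unbounded ratio for which the upper bound fails, with $n=1$, $C_0=0$ and normal errors.

\subsection{The detection threshold}
When $\omega_m\prob0$, the fit is asymptotically orthogonal to the true matrix. We now ask how strong the signal must be to prevent this.

\begin{thm}\label{th:thr}
Assume conditions {\rm(i)--(iv)}, and let $\vartheta$ be given by \eqref{eq:theta}.
\begin{enumerate}
\item[(a)] For every $n$,
\[
\omega_m\ge\max\bigl\{\lambda-2n\sqrt\gamma,\ \varkappa(\vartheta-1)_+^2\bigr\}-o_p(1).
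\]
\item[(b)] If $n=1$ and $\max_i\|W_i^\flat-\I_p\|\le1/15$, then
\[
\varkappa(\vartheta-1)_+-o_p(1)\le\omega_m\le K'(\vartheta-1)_++o_p(1).
\]
\end{enumerate}
\end{thm}

In case (b) the transition is continuous and takes place exactly at $\vartheta=1$. For $W_i=\I_p$ this is the classical threshold $\lambda=\sqrt\gamma$. Some restriction on the weights is needed in (b). This is shown by a model in which the entries carrying the signal are noisier than the others.

\begin{thm}\label{th:ex}
Assume {\rm(i)} and {\rm(iii)}, let $n=1$, and fix $w\in(0,1)$. Let $W_i=\diag(w_{i1},\dots,w_{ip})$, where $w_{ij}=w$ on a block $J_1\times J_2$ with $|J_1|+|J_2|=o(m)$, and $w_{ij}=1$ elsewhere. Let $C_0$ be supported in this block. Suppose that $\gamma$ and $\lambda$ have finite limits, denoted by the same letters. Then $\vartheta\to\gamma^{-1/4}\sqrt{w\lambda}$ and
\begin{equation}\label{eq:ex}
G\to\max_{0\le x,y\le1}
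\frac{\bigl(\sqrt{w\lambda}\,xy+\sqrt{1-x^2}+\sqrt{\gamma(1-y^2)}\bigr)^2}{1-(1-w)x^2y^2}.
\end{equation}
\begin{enumerate}
\item[(a)] If $\lambda<2\sqrt\gamma$ and $w$ is small enough, depending on $\lambda$ and $\gamma$, then $\omega_m\prob0$.
\item[(b)] If $\gamma=1$ and $w<3/4$, there are $\vartheta_c\in(0,1)$ and $\omega_c>0$, depending only on $w$, with the following property. If $\sqrt{w\lambda}<\vartheta_c$, then $\omega_m\prob0$. If $\sqrt{w\lambda}>\vartheta_c$, then $\omega_m\ge\omega_c-o_p(1)$.
\end{enumerate}
\end{thm}

Part (a) shows that, for $n=1$, the sufficient condition $\lambda>2\sqrt\gamma$ of Theorem~\ref{th:thr} is best possible. In part (b) the overlap jumps, and it does so before $\vartheta$ reaches $1$.

\section{Construction of confidence regions}\label{s:5}

The bounds of Theorem~\ref{th:free} contain only one unknown parameter, namely $\sigma^2$. Put $\hat\sigma^2=\|C-\hat C\|_W^2/(mp)$. For a fixed $q>0$, consider two sets of matrices of rank at most $n$:
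\begin{align*}
\mathcal D_q&=\bigl\{M:\ \|C-M\|_W^2-\|C-\hat C\|_W^2\le qn\hat\sigma^2(\sqrt m+\sqrt p)^2\bigr\},\\
\mathcal B_q&=\bigl\{M:\ \|M-\hat C\|_W^2\le qn\hat\sigma^2(m+p+4\sqrt{mp})\bigr\}.
\end{align*}

\begin{cor}\label{c:conf}
Assume {\rm(i)--(iii)}. Then $\hat\sigma^2/\sigma^2\prob1$. If $q>1$, both sets contain $C_0$ with probability tending to one. If $q<1$ and $C_0=0$, then, for any weights, $\mathcal D_q$ contains $C_0$ with probability tending to zero.
\end{cor}

For $q>1$, the matrices $X$ such that $[A',A'X]\in\mathcal D_q$ for some $A'$ form a confidence region for $X_0$. It requires no lower bound on $A_0^\top A_0$. The classical calibration, by a chi-squared law with $n(m+p-n)$ degrees of freedom, corresponds to $q<1$. Its coverage of $C_0=0$ therefore tends to zero.

\section{Conclusion}\label{s:6}

Under conditions (i)--(iv), we reduced the EW-TLS problem with proportionally many outputs to a deterministic variational problem. Its solution depends on the weights, and so does the order of the phase transition. The extreme values of the likelihood ratio statistic do not, and this gives a sharp bound on the loss and confidence regions valid at every signal strength.

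The results concern the global minimizer and are of first order. They do not describe the fluctuations of $L_m$, and they do not cover error-free columns. For general weights, outside Theorems~\ref{th:thr}(b) and~\ref{th:ex}, we have not reduced the threshold to a closed form.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{Preliminaries}
We use the following standard facts about fidelity; see \cite{alb} for the first. For $S,P\ge0$,
\begin{equation}\label{eq:alb}
2\cF(S,P)=\inf_{Z>0}\bigl\{\la S,Z^{-1}\ra+\la P,Z\ra\bigr\}.
\end{equation}
If $S,P>0$, the unique minimizer solves $ZPZ=S$. In that case $\cF(S,P)=\la P,Z\ra$ and $2\,d\cF=\la Z^{-1},dS\ra+\la Z,dP\ra$.

For $S,P\in\fB$ the infimum may be restricted to $\fB$. Hence, if $P\in\fB$, replacing $S$ by its block-diagonal part does not decrease $\cF(S,P)$. Fidelity is symmetric, and it is nondecreasing and subadditive in each argument. For matrices of order $k$,
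\begin{equation}\label{eq:fid}
\cF(S,P)^2\le k\la S,P\ra,\qquad
|\cF(S,P)-\cF(S',P)|^2\le\|S-S'\|_1\tr P .
\end{equation}

The definition of $\cT$ gives
\begin{equation}\label{eq:T}
\la x'x'^\top,\cT(xx^\top)\ra=\|U'V^\top\|_W^2+\|UV'^\top\|_W^2 .
\end{equation}
Thus $\cT$ is self-adjoint and order preserving, and it depends only on the block-diagonal part of its argument. Also $\|\cT Q\|\le K\|Q\|_1$. Consequently $m^{-1}\cT$ is bounded, uniformly in $m$, both in the operator norm and in the trace norm.

Apply the first bound in \eqref{eq:fid} separately to the first $nm$ and the last $np$ coordinates. This gives the first of the inequalities
\begin{equation}\label{eq:nu}
\nu\le\sqrt{\ell_+e},\qquad e\ge\|\alpha\beta^\top\|_W^2+\la S,\cT(aa^\top)\ra,
\end{equation}
and the second follows by expanding $e$. Therefore
\begin{equation}\label{eq:crude}
\Psi\le2\la M_0,\alpha\beta^\top\ra_W+\ell_+,\qquad
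\Psi\le2(\sqrt\lambda+\sqrt{\ell_+})\sqrt e-e .
\end{equation}

We use two substitutions $x\mapsto\Gamma x$, acting on profiles by $(a,S)\mapsto(\Gamma a,\Gamma S\Gamma^\top)$. The first is $(U,V)\mapsto(UD,VD^{-\top})$ with $D$ nonsingular. The second is $(U,V)\mapsto(\diag(r_i)^{-1}U,T^{-1}V)$, accompanied by $W_i\mapsto W_i^\flat$ and $M_0\mapsto\diag(r_i)^{-1}M_0T^{-1}$. Both preserve \eqref{eq:T}, so they send $\cT\rho$ to $\Gamma^{-\top}\cT(\rho)\Gamma^{-1}$. By \eqref{eq:alb}, both preserve $\Psi$.

Let $\rho_U$ and $\rho_V$ be the $n\times n$ matrices that depend linearly on $\rho$ and equal $U^\top U$ and $V^\top V$ when $\rho=xx^\top$. Then $e\ge K^{-1}\tr(\rho_U\rho_V)$. After an arbitrarily small perturbation, $\rho_U$ and $\rho_V$ are nonsingular, and the first substitution makes them equal. Since $G\ge0$, \eqref{eq:crude} shows that under (iv)
\begin{equation}\label{eq:att}
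G\text{ is attained at a profile with }\tr\rho\le K'.
\end{equation}

Let $Y$ and $\Xi$ be the $m\times p$ matrices with rows $(\sigma\sqrt m)^{-1}c_{0i}^\top W_i$ and $m^{-1/2}\xi_i^\top W_i^{1/2}$. Then $\la Y,M\ra=\la M_0,M\ra_W$. Define symmetric matrices $\bY$ and $\bX$ by
\[
x^\top\bY x=2\la Y,UV^\top\ra,\qquad x^\top\bX x=2\la\Xi,UV^\top\ra .
\]

\begin{lem}\label{l:edge}
For a symmetric $N\times N$ matrix $H$, put
\[
\Lambda(H)=\max_{Q\ge0,\ \tr Q=1}\bigl\{\la H,Q\ra+2m^{-1/2}\cF(Q,\cT Q)\bigr\}.
\]
Then $\lambda_{\max}(H+\bX)=\Lambda(H)+o_p(1)$, uniformly over any nonrandom family of at most $\exp(\log^3m)$ matrices $H$.
\end{lem}

\begin{proof}
Choose $\kappa>0$ with $(4+\delta)(\frac12-\kappa)>2$. Truncate the $\xi_{ij}$ at $m^{1/2-\kappa}$, then recenter and rescale them. With probability tending to one no entry is truncated. Truncation changes the means by $o(m^{-3/2})$ and the variances by $o(m^{-1})$, so $\Xi$ changes by $o_p(1)$ in the Frobenius norm. We may therefore assume that $\bX$ is a sum of independent centered symmetric matrices of norm at most $R=O(m^{-\kappa})$.

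Put $\mathcal SZ=\M\bX Z\bX$ and $s^2=\|\M\bX^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $\bX$. We combine \cite[Corollary~2.3]{bcsv}, \cite[Corollary~2.6]{brvh} and Lehner's formula \cite{leh}, \cite[(1.6)]{bcsv}. They state that, for every $H$ and $t>0$, with probability at least $1-2Ne^{-t}$,
\begin{multline*}
\Bigl|\lambda_{\max}(H+\bX)-\inf_{Z>0}\lambda_{\max}(H+Z^{-1}+\mathcal SZ)\Bigr|\\
\le K_0\bigl(\sqrt{vs}\,(\log N)^{3/4}+v\sqrt t+R^{1/3}s^{2/3}t^{2/3}+Rt\bigr),
\end{multline*}
where $K_0$ is an absolute constant. By convexity, $Z$ may be taken real. Here $s=O(1)$ and $v=O(m^{-1/2})$. With $t=\log^4m$ the right side tends to zero, and a union bound applies.

By Sion's minimax theorem and \eqref{eq:alb}, the infimum equals $\max_Q\{\la H,Q\ra+2\cF(Q,\mathcal SQ)\}$. Independence of the rows gives $\mathcal SQ=m^{-1}\cT Q+\mathcal RQ$, where $\mathcal RQ$ only couples the rows of $U$ with those of $V$. Its $n\times n$ block for row $i$ of $U$ and row $j$ of $V$ is $m^{-1}\sum_k(W_i)_{jk}Q^{ki}$. Here $Q^{ki}$ is the block of $Q$ for row $k$ of $V$ and row $i$ of $U$. Thus $\|\mathcal RQ\|_F\le K/m$ and $\|\mathcal RQ\|_1=O(m^{-1/2})$. By \eqref{eq:fid}, omitting $\mathcal R$ changes the maximum by $O(m^{-1/4})$.
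\end{proof}

Taking $H=0$ shows that $\|\Xi\|\le K'$ with probability tending to one. For $Z>0$, \eqref{eq:alb} gives $\Lambda(-Z^{-1}-m^{-1}\cT Z)\le0$. Hence
\begin{equation}\label{eq:cert}
\bX\le Z^{-1}+m^{-1}\cT Z+o_p(1)\I_N,
\end{equation}
uniformly over any nonrandom family of at most $\exp(\log^3m)$ matrices $Z$.

\subsection*{Proof of Lemma \ref{l:bal}}
Minimize $m^{-1}\sum_i\log\tr(W_iH)-p^{-1}\log\det H$ over $H>0$ with $\tr H=p$. The first term is bounded, so a minimizer exists. The function is invariant under scaling of $H$, so its gradient vanishes there. This gives $H^{-1}=m^{-1}\sum_ir_i^2W_i$ with $r_i^2=p/\tr(W_iH)$. For $T=H^{1/2}$ these equations are equivalent to \eqref{eq:bal}, and they imply the stated bounds.

\subsection*{Proof of Lemma \ref{l:in}}
If $\alpha^\top\alpha\ge\eta\I_n$ and $\beta^\top\beta\ge\eta\I_n$, then
\begin{equation}\label{eq:reg}
\cT\rho\ge\cT(aa^\top)\ge(\eta/K)\I_N .
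\end{equation}
By \eqref{eq:nu}, $\Psi\to-\infty$ as $\tr S\to\infty$, so the maximum is attained. If $S$ is singular, replacing it by $S+t\I_N$ increases $\nu$ by at least a positive multiple of $\sqrt t$, while $e$ changes by $O(t)$. Thus $S>0$ at a maximum point.

Let $g\in\fB$ be the positive definite solution of $m^{-1}g\cT(\rho)g=S$. Then
\begin{equation}\label{eq:dnu}
\nu=m^{-1}\la g,\cT\rho\ra=\la g^{-1},S\ra,\qquad
2\,d\nu=\la g^{-1},dS\ra+m^{-1}\la\cT g,d\rho\ra .
\end{equation}
Since $de=\la\cT\rho,d\rho\ra$, stationarity in $S$ is \eqref{eq:st1}. It follows that $S=m^{-1}g+m^{-2}g\cT(g)g$. Inserting this into \eqref{eq:st1} gives \eqref{eq:st2}.

Write $g=\diag(g_1,g_2)$ and $\cT g=\diag(P_1,P_2)$, with blocks of orders $nm$ and $np$. By \eqref{eq:T}, $\la g_1,P_1\ra=\la g_2,P_2\ra$. Call this nonnegative number $m^2\pi$. Then \eqref{eq:st1} and \eqref{eq:dnu} give $\nu=\ell_-+2\pi$. Now pair \eqref{eq:st2} with $\diag(g_1,0)$ and drop the first term on the right. We obtain
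\[
nm\ge m^{-2}\tr\bigl[(g_2P_2)^2\bigr]\ge\frac{(\tr g_2P_2)^2}{m^2np}=\frac{m^2\pi^2}{np}.
\]
Hence $\pi\le n\sqrt\gamma$ and $\nu\le\ell_+$.

\subsection*{Proof of Theorem \ref{th:var}}
The vector $\hat x$ maximizes
\[
\Phi(x)=x^\top(\bY+\bX)x-\|UV^\top\|_W^2 .
\]
Put $\hat G=\Phi(\hat x)$. Optimality of $\hat M$ along its own ray gives
\begin{equation}\label{eq:ray}
\hat G=\|\hat M\|_W^2=\omega_m+\la\Xi,\hat M\ra,\qquad R_m=\lambda-2\omega_m+\hat G .
\end{equation}
Also $L_m=\hat G-\lambda-2\la\Xi,M_0\ra$, and $\la\Xi,M_0\ra$ is centered with variance $\lambda/m$. The first assertion thus amounts to $\hat G=G+o_p(1)$.

By \eqref{eq:ray}, $K^{-1}\|\hat M\|_F^2\le\sqrt n\,\|Y+\Xi\|\,\|\hat M\|_F$. So $\|\hat x\|^2=2\|\hat M\|_1\le K'$ with probability tending to one.

\smallskip
\textit{Step 1. A covering.} Fix $\eps>0$. We cover the ball $\|x\|^2\le K'$ by $\exp(O(\log^2m))$ nonrandom compact cells. On each cell, each of the quantities
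\[
P(U)=\sum_iW_i\otimes u_iu_i^\top,\qquad \bY x,\qquad \|UV^\top\|_W^2,\qquad f_j^\top x,\qquad x^\top F_jx
\]
is to vary by at most $\eps$ in the norm $\|\cdot\|$.

The scalar quantities require $O(1)$ cells. So does $\bY x$, because $\|\bY\|_F\le K'$ and hence only $O(1)$ singular values of $\bY$ exceed any fixed level.

For $P(U)$, choose an index $i$ with probability $\|u_i\|^2/\|U\|_F^2$ and put $\bar u_i=u_i/\|u_i\|$. Then $P(U)$ is the mean of the bounded random matrix $\|U\|_F^2\,W_i\otimes\bar u_i\bar u_i^\top$. By the matrix Hoeffding inequality \cite{tro}, some average of $k=O(\eps^{-2}\log m)$ of its values lies within $\eps/4$ of $P(U)$. Round $\|U\|_F^2$ and the $k$ unit vectors to fixed finite nets. We get $(O(m))^k$ matrices, one of which is within $\eps/2$ of $P(U)$. The common refinement of these coverings has the required size.

\smallskip
\textit{Step 2. The upper bound.} Fix a cell, and let $\mathcal K$ be the convex hull of the matrices $xx^\top$ with $x$ in the cell. By Sion's theorem and \eqref{eq:alb},
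\[
\inf_{Z>0}\max_{Q\in\mathcal K}\la Q,Z^{-1}+m^{-1}\cT Z\ra=\max_{Q\in\mathcal K}2m^{-1/2}\cF(Q,\cT Q).
\]
Let $Q=\int xx^\top d\mu(x)$ attain the right side, where $\mu$ is a probability measure on the cell. Choose $Z$ attaining the left side up to $\eps$. Both choices are nonrandom. By \eqref{eq:cert}, simultaneously for all cells and all their points,
\[
x^\top\bX x\le2m^{-1/2}\cF(Q,\cT Q)+\eps+o_p(1).
\]

Put $a=\int x\,d\mu$, and let $S$ be the block-diagonal part of $Q-aa^\top\ge0$. This is a profile with $\cT\rho=\cT Q$. Subadditivity gives
\[
\cF(Q,\cT Q)\le(a^\top\cT(\rho)a)^{1/2}+\cF(Q-aa^\top,\cT\rho)\le K'+\cF(S,\cT\rho).
\]
Thus $x^\top\bX x\le2\nu+\eps+o_p(1)$ on the cell.

For $x$ in the cell, $x^\top\bY x-a^\top\bY a=(x+a)^\top\bY(x-a)=O(\eps)$. By \eqref{eq:T},
\[
e=\iint\|U'V''^\top\|_W^2\,d\mu(x')\,d\mu(x'').
\]
The integrand is the quadratic form of $P(U')$ evaluated at $V''$. It therefore equals $\|U''V''^\top\|_W^2+O(\eps)$, which is $\|UV^\top\|_W^2+O(\eps)$. Altogether,
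\begin{equation}\label{eq:up}
\Phi(x)\le\Psi(a,S)+O(\eps)+o_p(1)
\end{equation}
for the profile of any cell containing $x$. Hence $\hat G\le G+o_p(1)$.

\smallskip
\textit{Step 3. A regular profile.} Take the profile in \eqref{eq:att} and fix $\eta\in(0,1)$. Raise to $\sqrt\eta$ those singular values of $\alpha$ and $\beta$ that are smaller. By \eqref{eq:fid}, $\Psi$ changes by $O(\eta^{1/4})$. Then maximize over $S$. We obtain a profile with $\Psi(a,S)\ge G-O(\eta^{1/4})$ to which Lemma~\ref{l:in} applies. It remains to find $x$ with
\begin{equation}\label{eq:goal}
\Phi(x)\ge\Psi(a,S)-o_p(1).
\end{equation}

In the proof of \eqref{eq:goal}, constants may depend on $\eta$. By \eqref{eq:crude}, \eqref{eq:nu} and \eqref{eq:reg}, $\tr\rho\le K'$. By \eqref{eq:st1} and \eqref{eq:st2}, $\cT(aa^\top)\le g^{-1}\le\cT\rho$. So $g$ and $g^{-1}$ have bounded norms.

Define the order preserving map $\cL Q=m^{-1}g\cT(Q)g$. Its adjoint $\cL^*$ is bounded in the operator norm, and
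\begin{equation}\label{eq:fix}
\rho=aa^\top+\cL\rho .
\end{equation}
By \eqref{eq:reg}, $\cT(aa^\top)\ge\varkappa\cT\rho$ with $\varkappa\in(0,1)$. Hence $\cT S\le(1-\varkappa)\cT\rho$ and $\cL S\le(1-\varkappa)S$. If $Q\ge0$ and $\tr Q\le1$, then $\cT Q\le K'\cT\rho$, so $\cL Q\le K'S$. It follows that, for every symmetric $Q$,
\begin{equation}\label{eq:contr}
\|\cL^kQ\|_1\le K'(1-\varkappa)^k\|Q\|_1,\qquad k\ge1 .
\end{equation}

\smallskip
\textit{Step 4. An eigenvector with this profile.} Put
\[
H=-g^{-1}-m^{-1}\cT g+\frac{g^{-1}aa^\top g^{-1}}{a^\top g^{-1}a}.
\]
By \eqref{eq:dnu}, $\la H,\rho\ra\ge-\la g^{-1},S\ra-m^{-1}\la g,\cT\rho\ra=-2\nu$. Since $\cF(\rho,\cT\rho)\ge\cF(S,\cT\rho)$, we get $\Lambda(H)\ge0$.

Let $y$ be a unit eigenvector for the largest eigenvalue of $H+\bX$. Write $y=ba+z$ with $a^\top g^{-1}z=0$. Both $b$ and $z$ are bounded. Lemma~\ref{l:edge} gives
\begin{equation}\label{eq:low}
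y^\top\bX y\ge z^\top g^{-1}z+m^{-1}\la g,\cT(yy^\top)\ra-o_p(1).
\end{equation}

We identify $y$ by a perturbation, in the spirit of \cite[Theorem~2.9]{bcsv}. Let $F$ be a nonrandom symmetric matrix of bounded norm. All remainders below are uniform over polynomially many such $F$. For a small fixed real $t$, put
\[
g_t=(g^{-1}+tF)^{-1},\qquad Z=g_t+\sqrt m\,aa^\top .
\]
Then
\[
y^\top Z^{-1}y=\min_{b'}\bigl\{(y-b'a)^\top g_t^{-1}(y-b'a)+m^{-1/2}b'^2\bigr\}\le z^\top g_t^{-1}z+o(1),
\]
and $\|m^{-1}\cT(Z-g_t)\|=o(1)$. So \eqref{eq:cert} yields
\[
y^\top\bX y\le z^\top(g^{-1}+tF)z+m^{-1}\la g_t,\cT(yy^\top)\ra+o_p(1).
\]
Subtract \eqref{eq:low} and use $g_t=g-tgFg+O(t^2)$ in the operator norm. We get
\[
t\la F,zz^\top-\cL(yy^\top)\ra\ge-K't^2-o_p(1).
\]
Since $t$ can have either sign and be arbitrarily small,
\begin{equation}\label{eq:zz}
\la F,zz^\top-\cL(yy^\top)\ra=o_p(1).
\end{equation}

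We have $\|\cL(yy^\top)\|=O(m^{-1})$. Applying \eqref{eq:zz} to the matrix $Faa^\top F$ therefore gives $a^\top Fz=o_p(1)$. Hence
\[
\la F,\,yy^\top-b^2aa^\top-\cL(yy^\top)\ra=o_p(1).
\]
Put $Q=yy^\top-b^2\rho$. By \eqref{eq:fix}, the last relation reads $\la F,Q\ra=\la\cL^*F,Q\ra+o_p(1)$. Iterate it a fixed number $k$ of times, use \eqref{eq:contr}, and let $k\to\infty$. We conclude that $\la F,Q\ra=o_p(1)$.

The choice $F=\I_N$ gives $b^2\tr\rho=1+o_p(1)$. So, with probability tending to one, $x=y/b=(U,V)$ is defined and bounded, and
\[
x^\top Fx=\la F,\rho\ra+o_p(1).
\]
We apply this relation to the three terms of $\Phi$.
\begin{itemize}
\item Since $\la\bY,S\ra=0$, we have $x^\top\bY x=2\la M_0,\alpha\beta^\top\ra_W+o_p(1)$.
\item We have $b^{-2}z^\top g^{-1}z=x^\top g^{-1}x-a^\top g^{-1}a=\la g^{-1},S\ra+o_p(1)$. Thus \eqref{eq:low} and \eqref{eq:dnu} give $x^\top\bX x\ge2\nu-o_p(1)$.
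\item The entries of the matrices $V^\top W_iV$ are $O(m)$ bounded quadratic forms in $x$. So these matrices equal the first $m$ blocks $Q_i$ of $\cT\rho$ up to $o_p(1)$, uniformly in $i$. Hence $\|UV^\top\|_W^2=\sum_iu_i^\top Q_iu_i+o_p(1)=e+o_p(1)$.
\end{itemize}
This proves \eqref{eq:goal}. Letting $\eta\to0$ gives $\hat G=G+o_p(1)$.

Finally, take the profile of a cell containing $\hat x$. By \eqref{eq:up}, its value is at least $G-O(\eps)-o_p(1)$. By construction, it reproduces $\omega_m$, $f_j^\top\hat x$ and $\hat x^\top F_j\hat x$ up to $O(\eps)$. Letting $\eps\to0$ slowly with $m$ proves the second assertion.

\subsection*{Proof of Corollary \ref{c:lim}}
Apply Theorem~\ref{th:var} to $\theta M_0$, with the same errors and with $\theta\ge0$ bounded and nonrandom. Using $\hat M$ as a competitor in that problem gives
\begin{equation}\label{eq:sub}
2(\theta-1)\omega_m\le G(\theta M_0)-G(M_0)+o_p(1).
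\end{equation}
Let $\theta\to1$ from both sides, and use \eqref{eq:ray}.

\subsection*{Proof of Theorem \ref{th:free}}
\textit{The case $C_0=0$.} In computing $G$ we may assume that the weights satisfy \eqref{eq:bal}. Then $\cT\diag(s\I_{nm},t\I_{np})=\diag(pt\I_{nm},ms\I_{np})$. Put
\begin{equation}\label{eq:null}
g_0=\gamma^{-1/4}\I_N,\qquad
S_0=m^{-1}\gamma^{-1/4}\diag\bigl((1+\gamma^{1/2})\I_{nm},(1+\gamma^{-1/2})\I_{np}\bigr).
\end{equation}
Direct substitution gives $S_0=m^{-1}g_0\cT(S_0)g_0$ and $\cT S_0=g_0^{-1}+m^{-1}\cT g_0$. It also gives $e=\nu=\ell_+$ for the profile $(0,S_0)$. Hence $G(M_0)\ge\ell_+$ for every $M_0$, and $G(0)=\ell_+$ by \eqref{eq:crude}. So $L_m=\ell_++o_p(1)$ when $C_0=0$.

\smallskip
\textit{Dependence on the noise level.} For $0\le\tau\le2$, put
\[
L(\tau)=\max\bigl\{2\tau\la\Xi,\Delta\ra-\|\Delta\|_W^2:\ \rank(M_0+\Delta)\le n\bigr\}.
\]
Then $L(0)=0$ and $L(1)=L_m$. We claim that, for fixed $\tau\le\tau'$,
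\begin{equation}\label{eq:inc}
\ell_-(\tau'^2-\tau^2)-o_p(1)\le L(\tau')-L(\tau)\le\ell_+(\tau'^2-\tau^2)+o_p(1).
\end{equation}

Suppose first that (iv) holds. Let $G_\tau$ be defined as $G$, with $2\tau\nu$ in place of $2\nu$. Then $G_0=\lambda$, by \eqref{eq:nu}. For $\tau>0$, the scaling $(a,S)=(\sqrt\tau\,a',\tau S')$ gives $G_\tau=\tau^2G(M_0/\tau)$. So Theorem~\ref{th:var} yields $L(\tau)=G_\tau-\lambda+o_p(1)$.

Fix $\alpha$ and $\beta$ of rank $n$. The function $\tau\mapsto\max_S(2\tau\nu-e)$ is finite and convex on $\R$. At $\tau>0$ it has the subgradient $2\nu$, evaluated at a maximum point. By the same scaling and Lemma~\ref{l:in}, this subgradient lies in $[2\tau\ell_-,2\tau\ell_+]$. Integrate in $\tau$, add the signal term, and take the supremum over these $\alpha,\beta$, which form a dense set. This proves \eqref{eq:inc} under (iv).

In general we may pass to a subsequence along which $j$ singular values of $M_0$ tend to infinity and the others stay bounded. In its singular bases, $M_0=\diag(D,M')$, where $D$ contains the $j$ large values. A feasible $\Delta$ has rank at most $2n$. Hence the maximizers satisfy $\|\Delta\|_F\le K'$ with probability tending to one, with $K'$ independent of $M_0$. For such $\Delta$, in block notation,
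\begin{equation}\label{eq:schur}
\rank(M_0+\Delta)=j+\rank\bigl(M'+\Delta_{22}-\Delta_{21}(D+\Delta_{11})^{-1}\Delta_{12}\bigr).
\end{equation}
Replace $D$ by $h\I_j$, with $h$ large and fixed. The Schur complement in \eqref{eq:schur} is preserved if we change $\Delta_{22}$ by a suitable matrix of trace norm $O(1/h)$. The same holds in the opposite direction. So the replacement changes $L(\tau)$ by $O(1/h)$. The new true matrix satisfies (iv), and letting $h\to\infty$ proves \eqref{eq:inc}.

\smallskip
(a) The bounds are \eqref{eq:inc} with $\tau=0$ and $\tau'=1$. If $j=n$, then \eqref{eq:schur} allows us to replace the constraint by $\Delta_{22}=0$, at a cost $o_p(1)$. The resulting maximum is $m^{-1}$ times the squared norm of the projection of $(\xi_{ij})$ onto a nonrandom subspace of dimension $n(m+p-n)$. By Chebyshev's inequality it equals $\ell_-+o_p(1)$.

\smallskip
(b) Put $\hat\Delta=\hat M-M_0$. For $1<\tau\le2$,
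\[
2(\tau-1)\la\Xi,\hat\Delta\ra\le L(\tau)-L(1)\le\ell_+(\tau^2-1)+o_p(1).
\]
Letting $\tau\downarrow1$ gives
\begin{equation}\label{eq:df}
\la\Xi,\hat\Delta\ra\le\ell_++o_p(1).
\end{equation}
Therefore $R_m=2\la\Xi,\hat\Delta\ra-L_m\le2\ell_+-\ell_-+o_p(1)$, which is the assertion.

\smallskip
(c) Take diagonal weights equal to a small $w>0$ at the positions $(i,i)$, $i\le n$, and equal to $1$ elsewhere. Let $M_*$ have entries $(2\sqrt\gamma/w)^{1/2}$ at these positions and zeros elsewhere. We show that, for large $m$,
\begin{equation}\label{eq:star}
G(M_*)\le\ell_++O(w^{1/4}),
\end{equation}
with a constant independent of $w$.

Let $\hat M$ be the fit for the true matrix $M_*$. The case $C_0=0$ shows that $\la\Xi,\hat M\ra\le(\sqrt{\ell_+}+o_p(1))\|\hat M\|_W$. By \eqref{eq:ray}, $\|\hat M\|_W$ is thus bounded independently of $w$, with probability tending to one. Call an index $i\le n$ large if $|\hat M_{ii}|\ge w^{-1/4}$, and let $k$ be the number of large indices. The objective is a sum over entries, which we split into three groups.

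Each large diagonal entry contributes at most $(Y_{ii}+\Xi_{ii})^2/w=2\sqrt\gamma+o_p(1)$. The other entries in the large rows and columns contribute at most the sum of their $\Xi_{ij}^2$, which is $k(1+\gamma)+o_p(1)$.

On the remaining submatrix, the signal term is $O(w^{1/4})$. The large principal block has an inverse of norm $O(w^{1/4})$. By the Schur complement formula, the remaining submatrix of $\hat M$ is therefore within $O(w^{1/4})$, in the trace norm, of a matrix of rank at most $n-k$. Apply the case $C_0=0$ to each of the finitely many possible submatrices. This group then contributes at most $(n-k)(1+\sqrt\gamma)^2+O(w^{1/4})+o_p(1)$. Adding the three bounds and using Theorem~\ref{th:var} proves \eqref{eq:star}.

Now take $M_0=\theta M_*$ with $0<\theta<1$, so that $X_0=0$ and $\lambda=2n\theta^2\sqrt\gamma$. Since $G(M_0)\ge\ell_+$, \eqref{eq:sub} and \eqref{eq:star} give $2(\theta^{-1}-1)\omega_m\le O(w^{1/4})+o_p(1)$. Moreover,
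\[
R_m\ge2n\theta^2\sqrt\gamma+\ell_+-2\omega_m-o_p(1).
\]
Choose $\theta$ close to $1$ and then $w$ small.

\subsection*{Proof of the Remark after Theorem \ref{th:free}}
Let $w_{ij}=h^{2ij}$ with $h>1$. Take a lattice path from $(1,1)$ to $(m,p)$ with steps $(1,0)$ and $(0,1)$. Its cells are the edges of a spanning tree on the rows and columns. So there are numbers $x_i,y_j,u_i,v_j$ with $x_i+y_j+ij=0$ and, almost surely, $u_iv_j=\xi_{ij}$ on the path.

When $j$ increases by one, $x_i+y_j+ij$ changes by $i-i(j)$, where $i(j)$ is the row in which the path leaves column $j$. Hence $x_i+y_j+ij<0$ off the path. The rank one matrices $(\sigma h^{x_i+y_j}u_iv_j)$ then show that
\[
\liminf_{h\to\infty}mL_m\ge\max_{\text{paths}}\ \sum_{(i,j)\in\text{path}}\xi_{ij}^2 .
\]
For normal errors, the summands have mean $1$ and variance $2$. By \cite{mar}, the right side divided by $m$ converges, as $p/m\to\gamma$, to a constant of the form $1+2\sqrt{2\gamma}+o(\sqrt\gamma)$ as $\gamma\to0$. For small $\gamma$ this exceeds $(1+\sqrt\gamma)^2$. It remains to let $h$ grow fast enough with $m$.

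\subsection*{Proof of Theorem \ref{th:thr}}
(a) By \eqref{eq:ray}, Theorem~\ref{th:free}(a) and \eqref{eq:df},
\[
\omega_m=\lambda+L_m-\la\Xi,\hat\Delta\ra+o_p(1)\ge\lambda+\ell_--\ell_+-o_p(1).
\]
This is the first bound.

In the remaining estimates of $G$ we assume that the weights satisfy \eqref{eq:bal}. Then $\|Y\|=\gamma^{1/4}\vartheta$. Take a unit vector $a$ with $a^\top\bY a=\|Y\|$, and consider the profile $(\sqrt t\,a,S_0)$ with $0\le t\le1$ and $S_0$ from \eqref{eq:null}. Its $\nu$ is $m^{-1}$ times the trace of the square root of $(mS_0)^{1/2}\cT(\rho)(mS_0)^{1/2}$. This matrix is affine in $t$, with spectrum in a fixed compact subset of $(0,\infty)$. So the second derivative of $\Psi$ in $t$ is bounded.

By \eqref{eq:dnu}, the first derivative at zero is
\[
a^\top(\bY-\cT S_0+m^{-1}\cT g_0)a=a^\top(\bY-g_0^{-1})a=\gamma^{1/4}(\vartheta-1).
\]
Since $\vartheta$ is bounded, we obtain
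\begin{equation}\label{eq:Glow}
G\ge\ell_++\varkappa(\vartheta-1)_+^2 .
\end{equation}
Now \eqref{eq:sub} with $\theta=0$ gives the second bound.

\smallskip
(b) Suppose that $G>\ell_+$, and take a maximizing profile. By \eqref{eq:crude}, $\alpha\ne0$ and $\beta\ne0$, so Lemma~\ref{l:in} applies. Write $g=\diag(g_1,g_2)$. By \eqref{eq:dnu} and \eqref{eq:st1}, stationarity in $a$ gives $\alpha=g_1Y\beta$ and $\beta=g_2Y^\top\alpha$. Hence
\begin{equation}\label{eq:one}
1\le\|g_1\|\,\|g_2\|\,\|Y\|^2=\sqrt\gamma\,\|g_1\|\,\|g_2\|\,\vartheta^2 .
\end{equation}

Let $\av$ denote the trace divided by the order of the matrix. Define
\[
\cA_1Q=\diag\bigl(p^{-1}\tr W_iQ\bigr)_{i\le m},\qquad
\cA_2\diag(q_i)=m^{-1}\sum_iq_iW_i .
\]
By \eqref{eq:bal}, both maps preserve order, the identity and $\av$. The hypothesis gives
\begin{equation}\label{eq:mix}
\|\cA_jQ-(\av Q)\I\|\le\tfrac1{15}\av|Q| .
\end{equation}
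Put $k_j=\av g_j^{-1}$, $D_j=k_jg_j$ and $\zeta=\gamma/(k_1k_2)^2$. Equation \eqref{eq:st2} becomes
\begin{align*}
D_1^{-1}&=\cA_1\bigl(p\beta\beta^\top/k_1+\zeta E_1\bigr),& E_1&=D_2\cA_2(D_1)D_2,\\
D_2^{-1}&=\cA_2\bigl(m\diag(\alpha_i^2)/k_2+\zeta E_2\bigr),& E_2&=D_1\cA_1(D_2)D_1 .
\end{align*}
Let $\mu_1=\|\beta\|^2/k_1$, $\mu_2=\|\alpha\|^2/k_2$, $\mu=\max(\mu_1,\mu_2)>0$ and $\eta=\max_j\|D_j^{-1}-\I\|$.

The arguments of $\cA_j$ in the equations for $D_j^{-1}$ are positive semidefinite, with $\av$ equal to $1$. So $\eta\le1/15$ by \eqref{eq:mix}. The spectrum of $E_j$ lies in $[(1+\eta)^{-3},(1-\eta)^{-3}]$, and thus $\|E_j-\I\|\le4\eta$. From $1=\mu_j+\zeta\av E_j$ we get
\[
\zeta\le(1-\mu)(1+\eta)^3\le5/4 .
\]
Subtract $\zeta\I$ from the same arguments and apply \eqref{eq:mix} again. This gives $\eta\le(\mu+5\eta)/15$, that is, $\eta\le\mu/10$. Consequently
\[
\sqrt\gamma\,\|g_1\|\,\|g_2\|\le\frac{\sqrt\zeta}{(1-\eta)^2}
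\le\frac{(1-\mu)^{1/2}(1+\eta)^{3/2}}{(1-\eta)^2}
\le\exp\Bigl(-\frac\mu2+4\eta\Bigr)\le\exp\Bigl(-\frac\mu{10}\Bigr).
\]
By \eqref{eq:one}, $\vartheta>1$ and $\mu\le20\log\vartheta$. In particular, $G=\ell_+$ whenever $\vartheta\le1$.

Inequality \eqref{eq:one} also gives $\sqrt{k_1k_2}\le2\|Y\|$. Hence
\[
\alpha^\top Y\beta\le\|Y\|\,\mu\sqrt{k_1k_2}\le K'(\vartheta-1).
\]
Using the same profile for $M_0/\vartheta$, we get $G-G(M_0/\vartheta)\le2(1-\vartheta^{-1})\alpha^\top Y\beta$. Since $G(M_0/\vartheta)=\ell_+$, in all cases
\begin{equation}\label{eq:Gup}
G\le\ell_++K'(\vartheta-1)_+^2 .
\end{equation}

Fix $\eps\in(0,1)$. With $\theta=1+\max(\vartheta-1,\eps)$, \eqref{eq:sub} and \eqref{eq:Gup} give $\omega_m\le K'\max(\vartheta-1,\eps)+o_p(1)$. If $\vartheta\ge1+\eps$, then \eqref{eq:sub} with $\theta=1/\vartheta$ and \eqref{eq:Glow} give $\omega_m\ge\varkappa(\vartheta-1)-o_p(1)$. Otherwise $\omega_m\ge-o_p(1)$ by (a). Letting $\eps\to0$ completes the proof.

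\subsection*{Proof of Theorem \ref{th:ex}}
The matrices $W_i-\I_p$ have rank $o(m)$, and only $o(m)$ of them are nonzero. So \eqref{eq:bal} gives $r_i\to1$ uniformly and $\|T-\I_p\|\to0$. Since $\|Y\|\to\sqrt{w\lambda}$, the limit of $\vartheta$ follows.

Optimizing over the scale of a profile gives $G=\sup(\alpha^\top Y\beta+\nu)_+^2/e$, where we may require $\rho_U=\rho_V=1$. Let $x^2$ and $y^2$ be the sums of the diagonal entries of $\rho$ over the rows in $J_1$ and over the columns in $J_2$. Then
\[
e=1-(1-w)x^2y^2,\qquad \alpha^\top Y\beta\le\|Y\|xy,\qquad \cT\rho\le\I_N .
\]
By the last inequality, concavity of the square root and the Cauchy--Schwarz inequality,
\[
\nu\le m^{-1/2}\sum_kS_{kk}^{1/2}\le f+o(1),\qquad f=\sqrt{1-x^2}+\sqrt{\gamma(1-y^2)} .
\]
These bounds on $\alpha^\top Y\beta$ and $\nu$ are attained up to $o(1)$. Indeed, take for $\alpha$ and $\beta$ the singular vectors of $Y$, with lengths $x$ and $y$. Take $S$ diagonal, spread evenly over the rows outside $J_1$ and evenly over the columns outside $J_2$. This proves \eqref{eq:ex}.

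Put $z=xy$. We have $x,y\ge z$, $x^2+y^2\ge2z$ and $(1-x^2)(1-y^2)\le(1-z)^2$. Therefore
\begin{equation}\label{eq:f}
f^2\le\ell_+(1-z^2)-2\sqrt\gamma\,z(1-z),\qquad f^2\le2(1+\gamma)(1-z).
\end{equation}

(a) Choose $\lambda'\in(\lambda,2\sqrt\gamma)$, and then $z_0\in(0,1)$ with $\lambda'+2(1+\gamma)/(1+z_0)\le\ell_+$. For $z\ge z_0$, the second bound in \eqref{eq:f} and the Cauchy--Schwarz inequality give
\[
(\sqrt{w\lambda'}\,z+f)^2\le\ell_+(wz^2+1-z^2).
\]
For $z\le z_0$, the first bound gives $\sqrt{\ell_+(1-z^2)}-f\ge\sqrt{\gamma/\ell_+}\,(1-z_0)z$. This is at least $\sqrt{w\lambda'}\,z$ if $w$ is small. So the limit \eqref{eq:ex} equals $\ell_+$ at $\lambda'$ and at all smaller values. By \eqref{eq:sub}, $\omega_m\prob0$.

(b) For $\gamma=1$ we have $f\le2\sqrt{1-z}$, with equality when $x=y$. Write $\vartheta=\sqrt{w\lambda}$. The limit \eqref{eq:ex} becomes
\[
\max_{0\le z\le1}\frac{(\vartheta z+2\sqrt{1-z})^2}{1-(1-w)z^2}.
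\]
At $z=0$ the ratio equals $4=\ell_+$. At $z>0$ it exceeds $4$ exactly when
\[
\vartheta>\chi(z):=\frac{2(1-(1-w)z)}{\sqrt{1-(1-w)z^2}+\sqrt{1-z}} .
\]
The function $\chi$ is positive and continuous on $[0,1]$, with $\chi(0)=1$ and $\chi'(0)=w-\frac34<0$. Thus $\vartheta_c=\min\chi$ lies in $(0,1)$ and is attained at some $z_c>0$.

For $\vartheta\le\vartheta_c$ the limit of $G$ is $4$. So \eqref{eq:sub} gives $\omega_m\prob0$ for $\vartheta<\vartheta_c$. For $\vartheta>\vartheta_c$, the choice $z=z_c$ shows that the limit is at least $4+4(\vartheta-\vartheta_c)z_c$. Then \eqref{eq:sub} with $\theta=\vartheta_c/\vartheta$ gives $\omega_m\ge2\vartheta z_c-o_p(1)$. We may take $\omega_c=2\vartheta_cz_c$.

\subsection*{Proof of Corollary \ref{c:conf}}
We have $\hat\sigma^2/\sigma^2=(mp)^{-1}\sum_{i,j}\xi_{ij}^2-L_m/p$. This tends to $1$ in probability, by Chebyshev's inequality and Theorem~\ref{th:free}(a). The coverage statements now follow from parts (a) and (b) of that theorem.

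\end{document}
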